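\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\us}{u^{\mathrm{s}}}
\newcommand{\up}{u^{\mathrm{p}}}

\title{Safe Parking of Force-Controlled Nonholonomic Mobile Robots from Every Strictly Safe State by Time-Invariant Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang, Han, and Wang designed a feedback that keeps a force-controlled unicycle safe and stabilizes its target locally in polar coordinates. They left undesired equilibria and input saturation open. We treat both for the same robot and the same barrier constraint, in any connected planar workspace with compact, regular $C^1$ boundary, with the heading taken modulo $2\pi$. We first construct a smooth time-invariant feedback under which \emph{every} solution starting in the interior of the safe set stays there and converges to rest at the target pose. By Brockett's theorem, this equilibrium is not Lyapunov stable in Cartesian coordinates. We then modify the feedback near the target, giving up continuity on a set of dimension two. Every solution still converges, the target becomes locally exponentially stable in polar coordinates, and almost every solution converges exponentially in these coordinates. Both feedbacks exceed the acceleration bound required by safety alone by an arbitrarily small amount. They are constructed offline from a map of the workspace.
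\end{abstract}

\section{Introduction}

A wheeled robot that cannot slip sideways is controllable, yet no continuous time-invariant feedback asymptotically stabilizes one of its rest states \cite{brockett,orsi}. Polar coordinates avoid this obstruction at the price of a singularity at the target position \cite{aicardi}, and strict control Lyapunov functions (CLFs) in these coordinates are now available \cite{han24,todorovski,wang}. Another option is to give up Lyapunov stability. In this way, \cite{yi} regulates nonholonomic systems by smooth time-invariant feedback, without obstacles and outside an exceptional set of initial states.

Obstacles add a second obstruction. They force navigation functions to have saddle points \cite{kr}, and quadratic programs (QPs) that combine a CLF with a control barrier function (CBF) can have undesired equilibria, even stable ones \cite{reis}. For the kinematic unicycle, almost global designs are given in \cite{panagou} for circular obstacles and in \cite{amiri} for a target position under velocity limits. The hybrid controller of \cite{zhang} removes deadlocks semiglobally, but it uses a logic state and does not regulate the heading.

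The closest work to ours is that of Wang, Han, and Wang \cite{wang}, which builds on \cite{han24}. They combine a global CLF and a CBF for the force-controlled unicycle in the $\gamma m$-QP of \cite{jankovic}. Their main result \cite[Theorem~1 and Proposition~3]{wang} states that the interior of the safe set is forward invariant and that the target is \emph{locally} asymptotically stable in polar coordinates. The robot may stop in front of an obstacle \cite[Remark~4]{wang}, and no bound on the inputs is given. The later barrier of \cite{han26} enlarges the certified safe set, again with unconstrained inputs.

In this paper, we strengthen the result of \cite{wang} for the robot. We keep its model and its barrier constraint. We assume that the workspace is connected with compact, regular boundary, and we identify headings that differ by a full turn. The contributions are as follows.
\begin{enumerate}
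\item A smooth time-invariant feedback parks the robot safely from every state in the interior of the safe set (Theorem~\ref{thm:1}). There is no undesired equilibrium and no exceptional set.
\item A modification near the target, smooth off a set of dimension two, keeps these properties. It makes the target locally exponentially stable in the polar coordinates of \cite{wang}, with a region of attraction of full measure (Theorem~\ref{thm:2}).
\item Both feedbacks come arbitrarily close to the least acceleration bound that safety requires. Moreover, the exponential convergence in Theorem~\ref{thm:2} requires a singularity, and in a workspace with a hole the polar region of attraction cannot be everything (Proposition~\ref{prop:3}).
\end{enumerate}
We know of no earlier smooth time-invariant feedback that parks a unicycle from all initial states, even without obstacles. On Euclidean state spaces, conditions of Brockett's type are necessary for global attractivity as well \cite{orsi}. They do not apply here because the heading lies on a circle.

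The idea is to draw one admissible path from the target that meets every trajectory on which a nominal controller fails. We then shrink this path to the target by a map that preserves the no-slip constraint. Several ingredients are borrowed. The nominal controller uses a navigation function \cite{kr} and a constant turning rate, as in source seeking and in \cite{zhang}. The shrinking is a contact version of Brown's argument for cellular sets \cite{brown}. The passage to force inputs uses the classical notion of asymptotic phase \cite{fenichel}, and the coordinates near the target are a variant of the $\sigma$-process \cite{astolfi}.

Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:main} constructs the feedbacks and proves the main results. Section~\ref{sec:sharp} shows which conclusions cannot be improved, and Section~\ref{sec:concl} concludes. The kinematic construction is carried out in Appendix~\ref{app:A}.

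\section{Preliminaries on Safety-Critical Control}\label{sec:prelim}

\textit{Notation:} We write $|\cdot|$ for the Euclidean norm and $S^1:=\R/2\pi\mathbb{Z}$. Smooth means $C^\infty$, and null means of Lebesgue measure zero. A cutoff is a smooth function with values in $[0,1]$. The class $\mathcal K$ consists of the continuous, strictly increasing functions on $[0,\infty)$ that vanish at zero. Orbits are forward orbits unless stated otherwise. Differential inequalities for locally Lipschitz functions are meant almost everywhere.

For a safe set $C=\{h\ge0\}$ and $\alpha_h\in\mathcal K$, the \emph{barrier constraint} on a feedback is $\dot h+\alpha_h(h)\ge0$ \cite{ames}. This is the hard constraint of the QP in \cite{wang}. We use two further standard facts.

First, let a compact connected smooth manifold with nonempty boundary and an interior point be given. Then there is a \emph{navigation function} \cite{kr}: a smooth Morse function $\varphi$ with values in $[0,1]$ whose only local minimum is that point, where $\varphi=0$, and for which the boundary is the regular level set $\{\varphi=1\}$.

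Second, for any smooth $H(x,y,\eta)$, the flow of
\begin{equation}\label{eq:ham}
\dot x=-H_\eta,\qquad \dot y=H-\eta H_\eta,\qquad \dot\eta=H_x+\eta H_y
\end{equation}
preserves the plane field $dy=\eta\,dx$ \cite{geiges}. Indeed, the Lie derivative of $dy-\eta\,dx$ along \eqref{eq:ham} is $H_y(dy-\eta\,dx)$.

\section{Problem Formulation and Main Results}\label{sec:main}

Let $p=(x,y)$ be the position of the robot, $\theta\in S^1$ its heading, and $\bt:=(\cos\theta,\sin\theta)$. After the constant invertible transformation of the wheel torques in \cite{wang}, the model is
\begin{equation}\label{eq:robot}
\dot p=v\bt,\qquad \dot\theta=\omega,\qquad \dot v=u_v,\qquad \dot\omega=u_\omega .
\end{equation}
With $q:=(p,\theta)$ and $\nu:=(v,\omega)$, we write this as $\dot q=G(q)\nu$, $\dot\nu=u$. Note that $|G\nu|=|\nu|$. The CBF of \cite{wang} is
\[
h:=h_0(p)-l_vv^2-l_\omega\omega^2,\qquad l_v,l_\omega>0 .
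\]

\begin{assumption}\label{as:1}
The function $h_0:\R^2\to\R$ is $C^1$. Its zero set is compact, and $\nabla h_0\ne0$ on that set. The workspace $F:=\{h_0>0\}$ is connected and contains the origin.
\end{assumption}

Thus $F$ may be bounded or unbounded and may have any finite number of obstacles, convex or not. Both examples of \cite{wang} satisfy Assumption~\ref{as:1}. We put $Q:=F\times S^1$ and $X:=\inte C=\{h>0\}$.

\begin{definition}\label{def:1}
Let $\alpha_h\in\mathcal K$ and $\varepsilon>0$. A feedback $u:X\to\R^2$ is a \emph{global safe parking law} if the following hold.
\begin{itemize}
\item[(a)] At every point of $X$,
\begin{equation}\label{eq:spec}
\dot h+\alpha_h(h)>0,\qquad |u_v|<\frac{|\nabla h_0(p)|}{2l_v}+\varepsilon,\qquad |u_\omega|<\varepsilon .
\end{equation}
\item[(b)] From every initial state in $X$, the closed loop has a unique solution. It exists and stays in $X$ for all $t\ge0$, and $(p,\theta,v,\omega)\to0$.
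\end{itemize}
\end{definition}

For $p\ne0$, the polar state of \cite{wang} is $\chi:=(\rho,\alpha,\psi,z,\tilde\omega)$, where
\[
\rho:=|p|,\quad \psi:=\operatorname{atan2}(-y,-x),\quad \alpha:=\psi-\theta,\quad z:=\frac v\rho-k\cos\alpha,\quad \tilde\omega:=\omega-\omega^*(\alpha,\psi).
\]
Here $k>0$ is the gain called $k_\rho$ in \cite{wang}, and angles are taken in $(-\pi,\pi]$. Of the function $\omega^*$ in \cite{wang}, we use only that it is smooth and vanishes at the origin.

Fix $\alpha_h$, $\varepsilon$, and $k$, and put $\lambda:=2000(1+k)$. Let $\sat:\R\to[-\varepsilon/4,\varepsilon/4]$ be smooth, odd, and nondecreasing, with $\sat(r)=\lambda r$ near zero.

\subsection{Construction of the kinematic feedback}

We first prepare the workspace. The left side of
\begin{equation}\label{eq:margin}
\alpha_h(h)+2l_vv\sat(v)+2l_\omega\omega\sat(\omega)>2m(p)
\end{equation}
is positive on $\{p\in F,\ h\ge0\}$, and this set is compact over compact subsets of $F$. Hence \eqref{eq:margin} holds on it for some smooth $m:F\to(0,\infty)$. Smooth functions are dense in the strong $C^1$ topology on $F$ \cite{hirsch}, and there are positive functions that are arbitrarily small in that topology. So there is a smooth $\hat h$ on $F$ with
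\begin{equation}\label{eq:hhat}
h_0\le\hat h\le2h_0,\qquad |\nabla\hat h-\nabla h_0|\le\min\{h_0,\ l_v\varepsilon,\ m\sqrt{l_v/h_0}\}.
\end{equation}

For small $\delta_0>0$, the points of $F$ near $\partial F$ with $\hat h<\delta_0$ form a collar of $\partial F$. Remove it from $F$. If $F$ is unbounded, also remove the exterior region $\{|p|>R\}$ for a large $R$. What remains is a compact connected smooth surface $F_0$ with $0\in\inte F_0$. Put $r:=\delta_0-\hat h$ near the closed collar and $r:=|p|-R$ near the closed exterior region.

Let $U\ge0$ be a smooth function on $F$ that vanishes on $F_0$ and is a function of $r$ on each removed part. On the collar, $dU/dr\in(0,1]$, with $dU/dr=1$ near $\partial F$. On the exterior region, $dU/dr\in(0,l_v\varepsilon]$ and $U\to\infty$ as $|p|\to\infty$.

Let $\varphi$ be a navigation function on $F_0$ with its minimum at $0$. By interpolation in a collar, we make $\varphi$ a function of $r$ with positive derivative near $\partial F_0$, and we extend it in this form slightly beyond $F_0$. Near each critical point we replace $\varphi$ by its quadratic Taylor polynomial, which is a $C^2$-small change. After composing with a diffeomorphism that is supported near $0$ and linear close to $0$, we also have $\varphi=|p|^2/2$ near $0$. These changes create no critical points. Finally, let $b$ be a cutoff that equals one on $F_0$ and has compact support in the domain of $\varphi$.

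For $x<0$ and $|\theta|<\pi/2$, write $\varrho:=-x$ and $\eta:=\tan\theta$. We call an orbit in $Q$ \emph{docking} if it tends to $0$, eventually has $x<0$, and satisfies $(y/\varrho^2,\eta/\varrho)\to0$.

\begin{proposition}[Kinematic feedback]\label{prop:1}
Under Assumption~\ref{as:1}, for every continuous $\varepsilon_1:Q\to(0,\infty)$ there is a smooth $\kappa=(\kappa_v,\kappa_\omega):Q\to\R^2$ with $|\kappa|+|D\kappa|\le\varepsilon_1$ such that $\kappa$ and $Z:=G\kappa$ have the following properties.
\begin{itemize}
\item[\rm(K1)] $\kappa$ vanishes only at $0$, where all its derivatives vanish. There are $\bar\varphi\in(0,1)$ and a smooth $c:S^1\to[0,\infty)$, $c\not\equiv0$, such that outside $\{p\in F_0,\ \varphi\le\bar\varphi\}$, $\kappa$ is a positive multiple of
\begin{equation}\label{eq:spin}
\big(-b(p)\,c(\theta)\,\nabla\varphi(p)\cdot\bt,\ 1\big).
\end{equation}
\item[\rm(K2)] Every orbit of $Z$ starting in $F_0\times S^1$ stays there and tends to $0$. For almost every such starting point, the orbit is docking.
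\item[\rm(K3)] For some $r_1>0$, on $\Lambda:=\{0<\varrho\le r_1,\ |y|\le r_1\varrho^2,\ |\eta|\le r_1\varrho\}$ we have
\[
Z=\sigma(x)\Big(\partial_x+\eta\,\partial_y-6\Big(\frac\eta\varrho+\frac{2y}{\varrho^2}\Big)\partial_\eta\Big),\qquad \sigma(x):=\kappa_v(x,0,0)>0 .
\]
\item[\rm(K4)] For some $\theta_0>0$, we have $\kappa_v=0$ and $\theta\kappa_\omega>0$ on $\{p=0,\ 0<|\theta|\le\theta_0\}$.
\end{itemize}
\end{proposition}
\begin{proof}
The construction is given in Appendix~\ref{app:A}.
\end{proof}

\subsection{Construction of the smooth force feedback}

Let $e=(e_v,e_\omega):=\nu-\kappa(q)$ and $\Gamma:=\nabla(\hat h+U)\cdot\bt$. Take a cutoff $\beta_0$ that vanishes on $(-\infty,1/2]$ and equals one on $[1,\infty)$, and put $\beta:=\beta_0(-e_v\Gamma/m)$. Define
\begin{equation}\label{eq:us}
\us:=D\kappa(q)G(q)\nu+\Big(\frac{\beta\Gamma-\nabla U\cdot\bt}{2l_v}-\sat(e_v),\ -\sat(e_\omega)\Big).
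\end{equation}
The second summand equals $\dot e$, and $\beta\Gamma$ is a braking term. There is $r_2>0$ such that
\begin{equation}\label{eq:lin}
\dot e=-\lambda e\qquad\text{whenever } p\in F_0 \text{ and } |e|\le r_2 .
\end{equation}
We always take $\varepsilon_1$ so small that $\tilde Z:=bZ$, extended by zero to $\R^2\times S^1$, is $1$-Lipschitz.

\begin{proposition}[Smooth feedback]\label{prop:2}
If $\varepsilon_1$ is small enough, then $\us$ satisfies \eqref{eq:spec}, and every solution starting in $X$ stays in a compact subset of $X$. For each solution there is a trajectory $\bar q$ of $Z$ in $F_0\times S^1$, defined for large $t$, such that
\begin{equation}\label{eq:phase}
|e(t)|+\operatorname{dist}(q(t),\bar q(t))=O\big(\exp((2-\lambda)t)\big).
\end{equation}
For almost every initial state, $\bar q$ is docking.
\end{proposition}

\begin{proof}
\textit{Step 1: the inequalities.} Evaluate \eqref{eq:us} with $\kappa\equiv0$ on the set $\{p\in F,\ h\ge0\}$. Then
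\[
\dot h=v\,\nabla(h_0-\hat h)\cdot\bt+(1-\beta)v\Gamma+2l_vv\sat(v)+2l_\omega\omega\sat(\omega).
\]
The first term is at least $-m$ by \eqref{eq:hhat}, and the second is at least $-m$ by the definition of $\beta$. So \eqref{eq:margin} gives $\dot h+\alpha_h(h)>0$. Moreover, $\beta\Gamma-\nabla U\cdot\bt$ is a convex combination of $\nabla\hat h\cdot\bt$ and $-\nabla U\cdot\bt$, and both have modulus at most $|\nabla h_0|+l_v\varepsilon$. Hence all of \eqref{eq:spec} holds. The inequalities are strict, and the set is compact over compact subsets of $Q$. They therefore persist on this set when the function $\varepsilon_1$ is small enough.

\textit{Step 2: compactness.} Let $V:=U+l_ve_v^2$. Then
\[
\dot V=\kappa_v\nabla U\cdot\bt+\beta e_v\Gamma-2l_ve_v\sat(e_v).
\]
Each term is nonpositive, the first by (K1). Hence $p$ is bounded. In a thin layer along $\partial F$ we have $\kappa_v=0$ and $V=\text{const}-(\hat h-l_vv^2)$. If the solution is in this layer at time $t_1$, then $\hat h\ge h(t_1)>0$ whenever it is in the layer later. Thus $p$ stays in a compact subset of $F$. Over this subset, Step~1 gives $\dot h>0$ where $h=0$, and hence where $h$ is small. So $h$ is bounded away from zero.

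\textit{Step 3: the limit set.} Clearly $e_\omega\to0$. By LaSalle's principle, $e_v=0$ on the limit set of a solution. Then $\dot e_v=0$ there, which means $\nabla U\cdot\bt=0$. Along an orbit in the limit set with $p\notin F_0$, (K1) would give $v=0$ and $\omega>0$. This contradicts $\nabla U\cdot\bt\equiv0$, since $\nabla U\ne0$ outside $F_0$.

So the limit set consists of complete orbits of $Z$ over $F_0$. If one of them met $\partial F_0\times S^1$, then (K1) would give $\varphi\equiv1$ in its past. Then $p$ would be constant and $c\,\nabla\varphi\cdot\bt$ would vanish during a full turn, which is impossible. The limit set therefore lies over $\inte F_0$. By \eqref{eq:lin}, every solution eventually obeys
\begin{equation}\label{eq:aux}
\dot q=\tilde Z(q)+G(q)e,\qquad \dot e=-\lambda e .
\end{equation}

\textit{Step 4: asymptotic phase.} Lift \eqref{eq:aux} to $q\in\R^3$, and let $\Phi_t$ be the flow of $\tilde Z$. For $t\ge0$, the variational equations give $|(D\Phi_t)^{\pm1}|\le\exp(t)$ and $|D^2\Phi_t|=O(\exp(2t))$. The point $\tilde q(t):=\Phi_{-t}(q(t))$ satisfies
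\[
\dot{\tilde q}=\exp(-\lambda t)\,D\Phi_t(\tilde q)^{-1}G(\Phi_t(\tilde q))\,e(0).
\]
The right side is $O(\exp((1-\lambda)t))$, and its Lipschitz constant in $\tilde q$ is $O(\exp((4-\lambda)t))$. Hence $\tilde q$ has a limit $q_\infty$ that depends continuously on $(q(0),e(0))$. By Gronwall's inequality, $q(0)\mapsto q_\infty$ is bi-Lipschitz for each fixed $e(0)$. The trajectory $\bar q(t):=\Phi_t(q_\infty)$ satisfies \eqref{eq:phase}. For the solutions of Step~3, it eventually lies over $\inte F_0$, where $\tilde Z=Z$.

By (K2), the points $q_\infty$ whose orbit enters $F_0\times S^1$ and is not docking form a null set. By the bi-Lipschitz property and Fubini's theorem, so do the corresponding pairs $(q(0),e(0))$. A closed-loop solution whose $\bar q$ is not docking lies in the latter set at some integer time. The time-$n$ maps of the closed loop are local diffeomorphisms, so such solutions start in a null set.
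\end{proof}

\subsection{Safety-Critical Control Design}

\begin{theorem}\label{thm:1}
Under Assumption~\ref{as:1}, for every $\alpha_h\in\mathcal K$ and $\varepsilon>0$, system \eqref{eq:robot} with $\theta\in S^1$ has a global safe parking law that is smooth on all of $X$.
\end{theorem}
\begin{proof}
Take $\us$. By \eqref{eq:phase} and (K2), we have $q\to0$ and $\nu=\kappa(q)+e\to0$. The remaining claims are in Proposition~\ref{prop:2}.
\end{proof}

The next theorem adds stability in the sense of \cite{wang}.

\begin{theorem}\label{thm:2}
Under Assumption~\ref{as:1}, for every $\alpha_h\in\mathcal K$, $\varepsilon>0$, and $k>0$, system \eqref{eq:robot} with $\theta\in S^1$ has a global safe parking law $\up$ with the following properties.
\begin{itemize}
\item[\rm(i)] It is smooth outside a compact subset $\Sigma$ of the surface $\{p=0,\ v=0\}$. Near $\chi=0$, the pair $(\up_v/\rho,\up_\omega)$ extends to a smooth function of $\chi$.
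\item[\rm(ii)] The point $\chi=0$ is locally exponentially stable. That is, there are $c_1,c_2>0$ such that $|\chi(t)|\le c_1\exp(-c_2t)|\chi(0)|$ whenever $\rho(0)>0$ and $|\chi(0)|$ is small.
\item[\rm(iii)] For all initial states in an open subset of $X$ with null complement, $\chi(t)\to0$ exponentially.
\end{itemize}
\end{theorem}

\begin{proof}
\textit{Step 1: coordinates.} On $\{x<0,\ |\theta|<\pi/2\}$, put
\begin{gather*}
w:=v\cos\theta,\qquad s:=\frac w\varrho,\qquad \xi:=\Big(\eta+\frac{4y}\varrho,\ \eta+\frac{3y}\varrho\Big),\\
d:=6\xi_1-12\xi_2=-6\Big(\eta+\frac{2y}\varrho\Big),\qquad \varpi:=\frac\omega{\cos^2\theta}-sd,\qquad N:=|\xi|+\frac4\lambda|\varpi| .
\end{gather*}
Then $(\varrho,\xi,\varpi,s)$ are coordinates, and
\begin{equation}\label{eq:xi}
\dot\varrho=-s\varrho,\qquad \dot\xi_1=-2s\xi_1+\varpi,\qquad \dot\xi_2=-3s\xi_2+\varpi .
\end{equation}
Prescribing $u$ is the same as prescribing $(\dot s,\dot\varpi)$, because
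\begin{equation}\label{eq:inputs}
u_v\cos\theta=\varrho(\dot s-s^2+s\eta\omega),\qquad \frac{u_\omega+2\eta\omega^2}{\cos^2\theta}=\dot\varpi+\dot sd+s\dot d .
\end{equation}
We also have $\varrho=\rho\cos\psi$, $y/\varrho=-\tan\psi$, and $s=(z+k\cos\alpha)\cos\theta/\cos\psi$. Hence $\chi\mapsto(\varrho,\xi,\varpi,s-k)$ extends to a local diffeomorphism of $\R^5$ that fixes $0$.

\textit{Step 2: the feedback.} For small $\delta>0$, define the following subsets of $\{\varrho>0\}$:
\begin{align*}
W_0&:=\{\varrho<2\delta,\ N<2\delta,\ 0<s<4k\},\qquad W_1:=W_0\cap\{s>k/4\},\\
W_2&:=\{\varrho\le\delta,\ N\le\delta,\ k/3\le s\le3k\},\\
W_3&:=\{\varrho\le\delta/2,\ N\le\delta/2,\ 3k/4\le s\le2k\},\\
T&:=\{\varrho<\delta,\ N<\delta\varrho,\ w>\sigma/2,\ s<4k\},\\
T'&:=\{\varrho\le\delta/2,\ N\le\delta\varrho/2,\ w\ge3\sigma/4,\ s\le2k\}.
\end{align*}
All of them lie in $W_0$, and $q\in\Lambda$ on $T$. Let $\Sigma$ be the part of the closure of $W_0$ where $x=0$. It is a compact subset of $\{p=0,\ v=0\}$.

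The sets $W_2$, $W_3$, and $T'$ are closed in $X\setminus\Sigma$. So there are cutoffs $\beta_1,\beta_2$ on $X\setminus\Sigma$ as follows. The first equals one on $W_2$ and is supported in $W_1$. The second equals one on $W_3\cup T'$ and is supported in $T\cup(\inte W_2\cap\{s>k/2\})$.

Let $A_s$ and $A_\varpi$ be the values of $\dot s$ and $\dot\varpi$ under $\us$. Define $\up$ on $W_0$ by
\begin{equation}\label{eq:up}
\dot\varpi=(1-\beta_1)A_\varpi-\beta_1\lambda\varpi,\qquad \dot s=(1-\beta_2)A_s+\beta_2\frac k4(k-s),
\end{equation}
and put $\up:=\us$ elsewhere. Then $\up=\us$ outside $W_1\cup T$, and $\up_v=\us_v$ wherever $\beta_2=0$. Since $\beta_1=\beta_2=1$ on $W_3$, claim (i) follows from \eqref{eq:inputs}.

\textit{Step 3: bounds and uniqueness.} Below, $o(1)$ denotes a quantity that tends to zero uniformly as $\delta\to0$, with all earlier choices fixed. On $W_0$, the state, $e$, $\xi$, and $\varpi$ are $o(1)$, and $\rho/\varrho=1+o(1)$. By (K4), $\kappa_v$ and $\partial_\theta\kappa_v$ vanish on $\{p=0,\ |\theta|<\theta_0\}$. Together with (K1), this shows that $\kappa_v/\varrho$, $\dot\kappa_v/\varrho$, $\sigma/\varrho$, and $\sigma'$ are $o(1)$ on $W_0$. By \eqref{eq:lin} and \eqref{eq:inputs},
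\begin{equation}\label{eq:As}
A_s=-(\lambda-s)s+o(1),\qquad j:=\frac{|e_v|}\rho=s+o(1)\qquad\text{on }W_0 .
\end{equation}
In particular, $\dot s\le-\min\{k,k^2/4\}$ on $W_0\cap\{s\ge2k\}$.

Since $\us=o(1)$ on $W_0$, \eqref{eq:inputs} gives $A_\varpi=o(1)$ and then $\up=o(1)$. Thus $\dot h=o(1)$ on $W_0$, while $h=h_0(0)+o(1)$. So \eqref{eq:spec} holds for small $\delta$.

Near $\Sigma$, both $|\us_v|$ and $|\up_v|$ are at most a constant times $\rho+|v|$. By Gronwall's inequality, a solution near $\Sigma$ can neither enter nor leave $\{p=0,\ v=0\}$ in finite time. On that surface $\up=\us$, and off it $\up$ is smooth. Hence solutions exist locally and are unique.

\textit{Step 4: decay of $N$.} We claim that
\begin{equation}\label{eq:N}
\dot N\le-\tfrac32sN\quad\text{and hence}\quad \frac{d}{dt}\frac N\varrho\le-\frac s2\,\frac N\varrho\qquad\text{on }T\cup W_2 .
\end{equation}
On $T$, (K3) gives $e_v\cos\theta=w-\sigma$ and $\varpi=e_\omega/\cos^2\theta-\Delta d$, where $\Delta:=(w-\sigma)/\varrho$ satisfies $|\Delta|\le s$. Differentiating and using \eqref{eq:lin}, we obtain
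\[
A_\varpi=-\lambda\varpi+2\eta\omega\varpi+\Delta\big((3\eta\omega-s)d-\dot d\big).
\]
Here $|\eta\omega|\le1$, $|d|\le14|\xi|$, and $|\dot d|\le38s|\xi|+6|\varpi|$. So
\[
|A_\varpi+\lambda\varpi|\le(2+24k)|\varpi|+(42+208k)s|\xi|\le\frac\lambda8\big(|\varpi|+s|\xi|\big).
\]
By \eqref{eq:up}, the last bound holds for $|\dot\varpi+\lambda\varpi|$ on $T$. It holds on $W_2$ too, since $\beta_1=1$ there. Now \eqref{eq:xi} gives
\[
\dot N\le-2s|\xi|+\sqrt2|\varpi|-4|\varpi|+\tfrac12\big(|\varpi|+s|\xi|\big)\le-\tfrac32s|\xi|-2|\varpi|\le-\tfrac32sN .
\]
This proves \eqref{eq:N}. On $W_3$, each of $\varrho$, $N$, and $|s-k|$ decays exponentially at a uniform rate. With Step~1, this proves (ii).

\textit{Step 5: solutions in $T$.} Consider the part of $T$ where $w\le3\sigma/4$. There $s=o(1)$, and $\dot w$ is a convex combination of
\[
\sigma'w+(\lambda+\eta\omega)(\sigma-w)\qquad\text{and}\qquad \varrho\big(k(k-s)/4-s^2\big).
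\]
Both are at least $w$, while $\dot\sigma=\sigma'w=o(1)w$. So in this part $w$ grows exponentially, and both $w-\sigma/2$ and $w-3\sigma/4$ increase. Together with \eqref{eq:N} and the bound on $\dot s$ for $s\ge2k$, this shows that $T$ is forward invariant.

In $T$ we have $-4k\varrho\le\dot\varrho\le-\sigma/2$. So $\varrho$ stays positive and tends to zero, and $N/\varrho\to0$ by \eqref{eq:N}. Eventually $w\ge3\sigma/4$ and $s\le2k$ as well, and the solution remains in $T'$. There $s\to k$ exponentially, and then $\varrho,N\to0$ exponentially. Thus $\chi\to0$ exponentially along every solution that enters $T$.

\textit{Step 6: solutions that never enter $T$.} We show that such a solution eventually stays outside $W_1$. Suppose that it is in $W_1$ at time $t_0$. We have $|e|=o(1)$ on $W_1$, and \eqref{eq:lin} applies outside $W_1\cup T$. Hence $|e|=o(1)$ for $t\ge t_0$ as long as $p\in F_0$. During that time the solution stays in a compact subset of $X$, as in Step~2 of the proof of Proposition~\ref{prop:2}.

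Let $r_J(q)$ be the distance from $q$ to $J:=\{p=0,\ |\theta|\le\theta_0/2\}$. Fix $r_3\in(0,\theta_0/2)$, independently of $\delta$, such that $r_J\le r_3$ implies $p\in F_0$ and $\varphi\le\bar\varphi$. By \eqref{eq:As}, we have $|e|\ge kr_J/5$ on the closure of $W_1$.

\emph{Case 1: $r_J$ reaches $r_3$ at a first time $t_1>t_0$.} Until the solution returns to the closure of $W_1$ or $p$ reaches $\partial F_0$, we have $\dot e=-\lambda e$. By (K1), $\dot\varphi\le|\nabla\varphi||e|$ where $\varphi>\bar\varphi$. Hence $\varphi\le\bar\varphi+o(1)<1$. By (K4), $J$ is backward invariant under the $1$-Lipschitz field $\tilde Z$. Hence $\dot r_J\ge-r_J-|e|$, and
\[
r_J(t)\ge\exp(t_1-t)\big(r_3-|e(t_1)|\big).
\]
It follows that $|e|/r_J=o(1)$. So neither event ever occurs.

\emph{Case 2: $r_J<r_3$ for all $t\ge t_0$.} Then $|\kappa_v|\le\rho$ by (K4) and the Lipschitz bound, so $|\dot\rho|\le(1+j)\rho$. Where $\beta_2=0$ we have $\dot e_v=-\lambda e_v$, and therefore
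\begin{equation}\label{eq:j}
\frac{dj}{dt}\le(-\lambda+1+j)j\le-j\qquad\text{if } j\le5k .
\end{equation}
At time $t_0$, and wherever $\beta_2>0$, we have $j<5k$ by \eqref{eq:As}. Hence $j\le5k$ and $\rho>0$ throughout.

Suppose that $\beta_2>0$ at some time. The solution is then in $W_2$, which it can leave only through $s=k/3$. It must do so, because otherwise \eqref{eq:N} would bring it into $T$. At that moment $j<2k/5$. Outside $T$, $\beta_2>0$ implies $s>k/2$ and hence $j>2k/5$. So \eqref{eq:j} applies from then on. Whether or not $\beta_2$ is ever positive, we conclude that $j\to0$. By \eqref{eq:As}, the solution eventually stays outside $W_1$.

Thus every solution either enters $T$ or eventually coincides with a solution under $\us$ that never enters $T$. By Step~5 and Theorem~\ref{thm:1}, $\up$ is a global safe parking law.

\textit{Step 7: almost every solution enters $T$.} Take a solution under $\us$ whose $\bar q$ is docking. Eventually $\bar q\in\Lambda$, and along $\bar q$ we have $\dot\varrho=-\sigma\ge-\varrho$ and $\dot\sigma=\sigma'\sigma\ge-\sigma$. So along $\bar q$, both $\varrho$ and $\sigma$ exceed a positive multiple of $\exp(-t)$. The errors in \eqref{eq:phase} are therefore negligible compared with $\varrho^2$ and $\sigma$. Along the solution itself, it follows that
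\[
\xi/\varrho\to0,\qquad \varpi/\varrho\to0,\qquad w/\sigma\to1,\qquad s\to0,
\]
so it enters $T$. By Proposition~\ref{prop:2}, the set $B$ of states whose solution under $\us$ never enters $T$ is null.

Now consider $\up$, whose flow on $X\setminus\Sigma$ is smooth. By Step~3, a solution that meets $\Sigma$ starts in $\Sigma$ or first passes through the surface $\{p=0,\ v=0\}\setminus\Sigma$. Such solutions start in a null set. A solution that meets neither $\Sigma$ nor $T$ lies in $B$ at some integer time by Step~6, so these solutions also start in a null set. The remaining states reach the open set $T$ within $X\setminus\Sigma$, and they form an open set. Step~5 now gives (iii).
\end{proof}

\begin{remark}
Both laws satisfy the barrier constraint of \cite{wang} strictly, so a safety filter based on it leaves them unchanged. They are not solutions of the $\gamma m$-QP, and we make no claim about general control-affine systems. The constant in front of the exponential in (iii) depends on the initial state, and the transient may be long.
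\end{remark}

\begin{remark}
By \cite{brockett}, the origin is not Lyapunov stable in Cartesian coordinates under $\us$. Some solutions start arbitrarily close to it, move away, and then return. Stability is claimed only in the coordinates $\chi$, as in \cite[Remark~3]{wang}. We do not claim that convergence from every state survives disturbances.
\end{remark}

\section{Sharpness of the Results}\label{sec:sharp}

The following elementary facts explain the form of Theorems~\ref{thm:1} and~\ref{thm:2}. Part (ii) is the usual topological obstruction to global stabilization, as in \cite{kr}.

\begin{proposition}\label{prop:3}
Let Assumption~\ref{as:1} hold, and let $u$ be a time-invariant feedback for \eqref{eq:robot}.
\begin{itemize}
\item[\rm(i)] Suppose that $u$ is bounded on bounded subsets of $X$, and that from every state in $X$ some solution stays in $X$ for all $t\ge0$. If $|u_v|\le\bar u(p)$ with $\bar u$ continuous, then $\bar u\ge|\nabla h_0|/(2l_v)$ on $F$.
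\item[\rm(ii)] Suppose that $F$ is not simply connected, $u$ is locally Lipschitz on $X\cap\{p\ne0\}$, and $\chi=0$ is stable. Then some solution starting at rest in $X\cap\{p\ne0\}$ leaves this set or fails to satisfy $\chi\to0$.
\item[\rm(iii)] If $u$ is $C^1$ on $X$, then the solutions in $X$ that converge to $0$ exponentially start in a null set.
\item[\rm(iv)] Suppose that $u$ is continuous on $C$, and that from every state in $C$ some solution stays in $C$. Then every state with $p\in\partial F$, $\nabla h_0\cdot\bt=0$, and $\nu=0$ is an equilibrium.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Suppose that the inequality fails at $p$. Consider the state on $\partial C$ with this position and with $\bt=-\nabla h_0/|\nabla h_0|$, $v=\sqrt{h_0/l_v}$, and $\omega=0$. Near it, the closed-loop field is bounded and $\dot h$ is below a negative constant. Solutions that start close enough therefore reach $h=0$.

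(ii) Take a loop in $F\setminus\{0\}$ that winds around a point outside $F$, and regard it as a loop of rest states with $\theta=0$. Suppose that all their solutions stay in $X\cap\{p\neq0\}$ and satisfy $\chi\to0$. By stability, continuous dependence, and compactness, $p\to0$ uniformly. The flow then deforms the loop within $F$ into a small disc about $0$. This is impossible, because the winding number is preserved.

(iii) We may assume that $0$ is an equilibrium. The row of the linearization that corresponds to $\dot y=v\sin\theta$ vanishes. So the local strong stable manifold has dimension at most four. Every exponentially convergent solution eventually lies in this manifold \cite[Chapter~IX]{hartman}.

(iv) Along a solution from such a state, $h=-(l_vu_v^2+l_\omega u_\omega^2)t^2+o(t^2)$ as $t\to0$, with $u$ evaluated at the initial state. Hence $u=0$ there.
\end{proof}

Thus the input bounds in \eqref{eq:spec} are optimal up to $\varepsilon$. In Theorem~\ref{thm:2}, the set $\Sigma$ cannot be empty, and an exceptional set for polar convergence is needed whenever $F$ has a hole. For feedbacks that are continuous on $C$, the set $X$ in Theorem~\ref{thm:1} cannot be replaced by $C$ when $\partial F\neq\emptyset$.

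\section{Conclusions}\label{sec:concl}

In a connected workspace with compact regular boundary, time-invariant feedback can park a force-controlled unicycle from every strictly safe state, with the heading taken modulo $2\pi$ and with nearly minimal input bounds. The feedback can be smooth everywhere. Alternatively, it can be singular on a set of dimension two and then give local exponential stability and almost global exponential convergence in polar coordinates. The construction involves infinitely many cutoffs, and we have not implemented it. Closed-form laws, bounds on the transient, and robustness remain open.

\appendix
\section{Proof of Proposition \ref{prop:1}}\label{app:A}

Call a vector field on $Q$ \emph{admissible} if it has the form $G(q)\nu(q)$. On $\{|\theta|<\pi/2\}$, with $\eta=\tan\theta$, this means that it is tangent to the planes $dy=\eta\,dx$. A \emph{contact map} is a diffeomorphism that preserves admissibility. By \eqref{eq:ham}, every compactly supported $H$ generates compactly supported contact maps.

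\textit{Step 1: a spinning controller.} Let $c\ge0$ be smooth, not identically zero, and supported in $(\pi/2,3\pi/2)$. Let $Y_0$ be the admissible field whose input is \eqref{eq:spin}. Along $Y_0$, the function $\varphi$ is nonincreasing, and $p$ is constant while $|\theta|\le\pi/2$.

Let $P:F_0\to F_0$ be the return map to $\theta=0$. If $\varphi(Pp)=\varphi(p)$, then $p$ is constant and $c\,\nabla\varphi\cdot\bt=0$ during a full turn, so $\nabla\varphi(p)=0$. The critical points are finitely many, and they are fixed by $P$. Hence every sequence $P^np$ converges to one of them.

Near a critical point $p_i$, the map $P$ is linear in $p-p_i$. Let $E_i$ be the subspace on which the iterates of this linear map tend to zero. The quadratic form $\varphi-\varphi(p_i)$ decreases strictly along nonzero iterates, so it is positive definite on $E_i$. If $p_i\ne0$, then $p_i$ is not a minimum, and so $\dim E_i\le1$.

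For each $p_i\neq0$, choose a short segment $I_i$ centered at $p_i$ that contains a neighborhood of $p_i$ in $p_i+E_i$. Orient it so that its direction $\theta_i$ lies in $[-\pi/2,\pi/2]$. Since $p$ is constant while $|\theta|\le\pi/2$, we obtain:
\begin{equation}\label{eq:hit}
\text{every orbit with $P^np\to p_i\ne0$ meets $I_i\times\{\theta_i\}$.}
\end{equation}

Near $0$ we have $\dot p=-c(\theta)\,\bt\bt^{\top}p$. Let $c$ consist of two bumps of integral $A$, centered at the orthogonal headings $3\pi/4$ and $5\pi/4$. As their width tends to zero, $DP(0)$ tends to $\exp(-A)$ times the identity. So we can make $|DP(0)|$ as small as we wish.

\textit{Step 2: a local trap.} In this step we work in $\R^3$ with coordinates $(x,y,\eta)$. The orbits of $L:=\partial_x+\eta\,\partial_y$ are the lines $y=y_0+\eta_0x$, $\eta=\eta_0$. We call $|(y_0,\eta_0)|$ the \emph{size} of such a line. For $\varrho=-x>0$, put
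\[
\zeta_1:=\frac y{\varrho^2},\qquad \zeta_2:=\frac\eta\varrho+2\zeta_1,\qquad E:=2\zeta_1^2+\zeta_2^2 .
\]
Choose cutoffs $a$, $g$, and $\iota$ on $\R$ as follows. The function $a$ equals one on $(-\infty,1]$ and zero on $[2,\infty)$. The function $g$ is nonincreasing, equals one on $(-\infty,1/2]$ and zero on $[2,\infty)$, and takes the value $1/2$ exactly at $1$. The function $\iota$ is supported in $[-1,1]$ and equals one on $[-1/2,1/2]$. Define
\[
f:=-6a(\varrho)g(E)\zeta_2,\qquad \gamma:=\iota(4x/\eta)\,\iota(y/\eta)\,\iota(\eta),
\]
with $f:=0$ for $x\ge0$ and $\gamma:=0$ for $\eta=0$. These functions vanish outside
\[
S_1:=\{0<\varrho\le2,\ E\le2\}\quad\text{and}\quad S_2:=\{4|x|\le|\eta|,\ |y|\le|\eta|,\ 0<|\eta|\le1\},
\]
respectively. Both sets are bounded and closed in $\R^3\setminus\{0\}$. They are disjoint, because $|\eta|\le\sqrt6\,\varrho$ on $S_1$. Hence
\[
M:=(1-\gamma)(L+f\,\partial_\eta)+\gamma\,\eta\,\partial_\eta
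\]
is smooth, admissible, and nowhere zero on $\R^3\setminus\{0\}$. It equals $L$ outside $S:=S_1\cup S_2$.

Suppose that an orbit of $M$ meets $S_2$. From then on, $x$ and $|\eta|$ are nondecreasing, and the orbit stays in $\{4x\ge-|\eta|\}$, which misses $S_1$. Also $|\eta|\le1$ and $|\dot y|\le\dot x$. If $x$ were bounded, the orbit would converge to a zero of $M$ with $\eta\ne0$. So $x\to\infty$.

Outside $S_2$ and for $x<0$, use the time $\tau:=-\ln\varrho$. Then
\[
\frac{d\zeta_1}{d\tau}=\zeta_2,\qquad \frac{d\zeta_2}{d\tau}=-2\zeta_1+3\zeta_2+f,\qquad \frac{dE}{d\tau}=6(1-2ag)\zeta_2^2 .
\]
For $\varrho\le1$ this system is autonomous, and its only invariant subset of $\{\zeta_2=0\}$ is $\zeta=0$. By LaSalle's principle, orbits with $E<1$ are docking. The surface $\{E=1,\ \varrho\le1\}$ is forward invariant. Orbits with $E>1$ reach $E>2$. They then follow a line other than the $x$-axis, unless and until they meet $S_2$. In summary:
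\begin{itemize}
\item[(M1)] Every orbit of $M$ is docking, or tends to $0$ within the surface $\{E=1\}$, or has $x\to\infty$.
\item[(M2)] There is $a_0>0$ such that every orbit that starts at $x=-3$ on a line of size at most $a_0$ is docking.
\item[(M3)] There is $a_1\ge a_0$ such that every line that meets $S$ has size at most $a_1$.
\end{itemize}
Property (M2) follows from continuous dependence, since the negative $x$-axis is an orbit. Property (M3) holds because $S$ is bounded. We now fix $c$ so that $|DP(0)|\le a_0/a_1$.

\textit{Step 3: inserting the trap.} For $H=-(\ell\eta^2+x^2/\ell)/2$, system \eqref{eq:ham} has $\dot x=\ell\eta$ and $\dot\eta=-x/\ell$, and it conserves $y-x\eta/2$. Its time-$\pi/2$ map is
\begin{equation}\label{eq:rot}
(x,y,\eta)\mapsto(\ell\eta,\ y-x\eta,\ -x/\ell).
\end{equation}
During this flow, the arc $\{p=0,\ |\eta|\le3\}$ stays in a region with $|p|=O(\ell)$. Take $\ell>0$ small, and cut off $H$ outside a neighborhood of the set swept by this arc. This gives a contact map $\Psi$ of $Q$ that equals \eqref{eq:rot} near the arc. It is supported over a small disc about $0$ that misses all $I_i$.

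For small $\delta_1>0$, use the coordinates $(\hat x,\hat y,\hat\eta):=(x/\ell,\ y/\delta_1,\ \ell\eta/\delta_1)$. In them, admissibility reads $d\hat y=\hat\eta\,d\hat x$. For small $p_0=(x_0,y_0)$, the map $\Psi$ sends the orbit segment $\{p=p_0,\ |\eta|\le3\}$ of $Y_0$ to
\[
\hat y=(y_0-x_0\hat x)/\delta_1,\qquad \hat\eta=-x_0/\delta_1,\qquad |\hat x|\le3 .
\]
This is part of a line of size $|p_0|/\delta_1$. So for small $\delta_1$, in the hatted coordinates, $\Psi_*Y_0=(1+\hat x^2)L$ on the union of all such segments of size at most $a_1+1$. On this set, replace $L$ by $M$. We obtain a smooth, admissible, nowhere zero field $Y_1$ on $Q\setminus\{0\}$.

Consider an orbit of $Y_1$ over $F_0$. Suppose first that it meets $S$. By (M1) and (M3), it tends to $0$ or reaches $\hat x=3$ on a line of size at most $a_1$. In the latter case it follows $\Psi_*Y_0$ and returns to $\hat x=-3$ on a line of size at most $|DP(0)|a_1\le a_0$. It is then docking by (M2).

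Suppose next that the orbit never meets $S$. Then it is the image under $\Psi$ of an orbit of $Y_0$. By (M2), that orbit cannot have $P^np\to0$, so \eqref{eq:hit} applies.

Hence every orbit of $Y_1$ over $F_0$ is docking, or tends to $0$ within one fixed surface, or meets some $I_i\times\{\theta_i\}$. The orbits of the second kind start in a null set.

\textit{Step 4: shrinking a path.} Finitely many disjoint smooth compact arcs do not disconnect a connected open subset of the plane. So there is a smooth embedded arc in $\inte F_0$ that starts at $0$ along the positive $x$-axis and traverses every $I_i$ in its chosen direction. Let $K\subset Q$ be its lift, obtained by taking the tangent direction as the heading. Then $K$ contains $0$ and all $I_i\times\{\theta_i\}$.

We construct a contact map $\Theta:Q\setminus K\to Q\setminus\{0\}$ such that:
\begin{itemize}
\item[(S1)] $\Theta$ is the identity outside a compact subset of $\inte F_0\times S^1$, and at all points near $0$ with $x\le0$;
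\item[(S2)] $\Theta(q)\to0$ as $q\to K$.
\end{itemize}
Choose planar coordinates $(x',y')$ near the arc that agree with $(x,y)$ near $0$ and in which the arc is $[0,l]\times\{0\}$. Together with the slope $\eta'$ of the heading in these coordinates, they form a chart near $K$ in which admissibility reads $dy'=\eta'dx'$. Put
\[
B_n:=\{0<x'<l+\epsilon_n,\ |(y',\eta')|<\epsilon_n\},
\]
where $\epsilon_1$ is small and the numbers $\epsilon_{n+1}<\epsilon_n/2$ are chosen below. The closures $\bar B_n$ decrease to $K$.

Let $H=\eta'H_1$, where $H_1$ is a cutoff with compact support in $B_n$. On the $x'$-axis, the field \eqref{eq:ham} equals $-H_1\partial_{x'}$. Take $H_1>0$ on all of $K$ except a short initial piece, and flow for a long time. This gives a contact map $g_n$ with compact support in $B_n$ that sends $K$ into any prescribed neighborhood of $0$.

Put $\Theta_n:=g_1\circ\dots\circ g_n$, with $\Theta_0$ the identity. The map $\Theta_{n-1}$ is the identity near $0$. So we can choose $g_n$, and then $\epsilon_{n+1}$, such that
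\begin{equation}\label{eq:shrink}
0\in\Theta_n(\bar B_{n+1})\subset\{\operatorname{dist}(q,0)<1/n\}.
\end{equation}
Outside $\bar B_{n+1}$, all $\Theta_i$ with $i\ge n$ agree with $\Theta_n$. Hence $\Theta:=\lim\Theta_n$ is a contact map from $Q\setminus K$ onto
\[
\bigcup_n\big(Q\setminus\Theta_n(\bar B_{n+1})\big)=Q\setminus\{0\}.
\]
It is the identity outside $B_1$, which gives (S1). The maps $g_i$ with $i>n$ preserve $\bar B_{n+1}$, so $\Theta(\bar B_{n+1}\setminus K)\subset\Theta_n(\bar B_{n+1})$. A point that is sufficiently close to $K$ and is not in $\bar B_{n+1}$ is close to $0$ and has $x<0$, so $\Theta$ fixes it. With \eqref{eq:shrink}, this gives (S2).

Let $Y:=\Theta_*Y_1$. This field is smooth, admissible, and nowhere zero on $Q\setminus\{0\}$. Each of its maximal orbits is the image of an orbit of $Y_1$, stopped if it meets $K$. By Step~3 and (S2), every orbit of $Y$ over $F_0$ tends to $0$. The orbits of $Y_1$ that meet the curve $K$ start in a null set. By (S1), $\Theta$ does not change the tail of a docking orbit. Hence almost every orbit of $Y$ over $F_0$ is docking.

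\textit{Step 5: slowing down.} Write $Y=G\nu_Y$. Take $r_1$ so small that, near $\Lambda$, the map $\Theta$ is the identity and $a=g=1$. Undoing the scaling of Step~3, we see that $Y$ has the form in (K3) on $\Lambda$, with the factor $\ell(1+\hat x^2)$ in place of $\sigma$. On $\{p=0\}$, for small $\theta\ne0$, we have $\gamma=1$, so $Y$ is a positive multiple of $\eta\,\partial_\eta$.

Choose smooth functions $\mu_1,\mu_2,\ldots\ge0$ with compact supports in $Q\setminus\{0\}$ such that the sets $\{\mu_i>0\}$ cover $Q\setminus\{0\}$ and each $\mu_i$ depends only on $x$ on $\Lambda$. To cover $\Lambda$, use products of a bump function of $x$ and a cutoff in $(y/\varrho^2,\eta/\varrho)$ that equals one on $\Lambda$. To cover the rest, use functions that vanish on $\Lambda$. Put
\[
\kappa:=\sum_{i\ge1}\kappa_i,\qquad \kappa_i:=b_i\,\mu_i\,\nu_Y .
\]
Here the constants $b_i>0$ are so small that $\|\kappa_i\|_{C^i}\le2^{-i}$ and $|\kappa_i|+|D\kappa_i|\le2^{-i}\varepsilon_1$.

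The series converges with all derivatives, and each term vanishes near $0$. So $\kappa$ is smooth on $Q$ and vanishes to infinite order at $0$. Off $0$, the field $Z=G\kappa$ is a positive multiple of $Y$ and has the same oriented orbits. All changes made to $Y_0$ in Steps~3 and~4 lie over a compact subset of $\inte F_0$, hence over $\{\varphi\le\bar\varphi\}$ for some $\bar\varphi<1$. Properties (K1)--(K4) follow. \qed

\end{document}
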